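# The Ambiguity of Decaying Activity in Dynamic SPECT

Claude

*Autonomous unpublished manuscript*

*Abstract*— In dynamic SPECT one may replace kinetic modeling by the sole assumption that the activity at each point decreases in time. We determine, up to constant factors, how far apart two such sources can be if they produce the same noise-free projections. We work in a plane slice with ideal collimation and measure the time-averaged $L^1$ distance after smoothing to resolution $1/N$.

If $H$ equally spaced heads rotate through $K$ half-turns, $N/H$ is large, and the initial activity is at most one, the worst distance is of order $\min\{1,\log^2(N/H)/K\}$. If there is one head, $N$ is large, and the concentration is at most one and drops by at most $\varepsilon\le 1/K$ per half-turn at each point, the worst distance is of order $\min\{1,\varepsilon\sqrt{\log N}\}$. For one head and $K\ge2$, both laws persist under known smooth attenuation.

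## I. INTRODUCTION

A single photon emission computed tomography (SPECT) camera sees the patient from only a few directions at a time. If the tracer is washed out while the camera turns, different projections belong to different images, and the uniqueness theory of the Radon transform no longer applies. Some prior information about the time course is needed.

Bauschke, Noll, Celler, and Borwein [1] proposed to use very little. They require only that the activity of each voxel be nonnegative and nonincreasing, and they fit this model by an EM algorithm. They point out that the problem is badly underdetermined, with about $64^3$ unknowns and $64^2$ data per slice, and that additional heads help without curing it. How much monotonicity actually determines was left to experiment. We ask here how far apart two decaying sources with the same data can be, and how this depends on the resolution and on the numbers of heads and turns.

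We treat a plane slice, exact data, and large $N/H$, in the notation of the abstract. For sources of initial activity at most one, the answer is $\min\{1,\log^2(N/H)/K\}$ (Theorem 1). Thus a single head making a large multiple of $\log^2N$ half-turns determines the movie accurately at resolution $1/N$. One slow half-turn leaves an ambiguity of order one, even when the number of heads is a small multiple of $N$.

For one head and sources bounded by one which lose at most $\varepsilon\le1/K$ per half-turn at each point, the answer is $\min\{1,\varepsilon\sqrt{\log N}\}$ (Theorem 2). Hence an arbitrarily small washout can conceal a change of order one at sufficiently fine resolution. In both settings, filtered back projection (FBP) of successive sweeps is optimal in the worst case up to a constant factor.

Washout artifacts and the benefit of several heads have been studied in simulations and phantom experiments [2], [3]. These concern particular sources, so they do not conflict with our worst-case statements. The mathematical analyses known to us assume exponential kinetics [4], band limitation [5], or a few temporal basis functions [6]. We know of no earlier sharp error bound for the monotone model.

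Our starting point is that monotonicity is dual to a maximal operator of partial back projections. The upper bound in Theorem 2 then follows from a theorem of Lacey and Li [7], which is recalled in the Appendix. Most of the work lies in the lower bounds. The first is a quantitative relative of Ornstein's $L^1$ non-inequality [8]. The second adapts the tree of nested stripes used by Karagulyan [9], and by Łaba, Marinelli, and Pramanik [10], for maximal directional Hilbert transforms. There the frequencies are chosen successively as large as needed. We have to control their size, and also obtain compact support, a pointwise bound, and exactly vanishing data.

## II. DYNAMIC MODEL

Let $B$ be the closed unit disc and $[0,1]$ the acquisition period. A *source* is a Borel function $f(x,t)\ge0$ which vanishes for $x\notin B$, is integrable in $x$, and is nonincreasing in $t$ for every $x$. This is the continuous form of the constraint (4) in [1].

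Put $\omega(\theta)=(\cos\theta,\sin\theta)$, $\omega^\perp(\theta)=(-\sin\theta,\cos\theta)$, and
$$R_\theta u(s)=\int u(s\omega+r\omega^\perp)\,dr .$$
A camera with $H$ heads making $K$ half-turns records
$$g_l(t,\cdot)=R_{\pi Kt+\pi l/H}f(\cdot,t),\qquad 0\le t\le1,\quad l=0,\dots,H-1. \tag{1}$$
Here $H$ and $K$ are positive integers. Two heads at a right angle give $H=2$, and the usual triple-head camera gives $H=3$. Camera stops and attenuation are deferred to Section VIII.

Fix a smooth radial function $\Phi\ge0$ with support in $B$ and integral one, and let $\Phi_N(x)=N^2\Phi(Nx)$. The distance of two sources at resolution $1/N$ is
$$d_N(f,\tilde f)=\int_0^1\big\|\Phi_N*(f-\tilde f)(\cdot,t)\big\|_1\,dt .$$
The *ambiguity* $\Delta_N(\Omega)$ of a class $\Omega$ of sources is the supremum of $d_N(f,\tilde f)$ over pairs in $\Omega$ with the same data. We consider two classes.

1) $\Omega^1$ consists of the sources with $\int f(x,0)\,dx\le1$.
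2) $\Omega^\infty(\varepsilon)$ consists of the sources with $f\le1$ and $f(x,j/K)-f(x,(j+1)/K)\le\varepsilon$ for all $x$ and $0\le j<K$.

Sources with the same data produce Poisson counts with the same law. So no estimator can have worst-case expected error below $\Delta_N(\Omega)/2$, however many photons are recorded.

The constants $c,C>0$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\Phi$ unless stated otherwise. On the plane we use $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$.

## III. FILTERED BACK PROJECTION

For a Schwartz function $\psi$ put
$$\psi_\theta(s)=\frac1{4\pi^2}\int_{\mathbb R}\hat\psi(\sigma\omega(\theta))e^{i\sigma s}|\sigma|\,d\sigma,\qquad b_x(\theta)=\sum_{l=0}^{H-1}\psi_{\theta+\pi l/H}\big(x\cdot\omega(\theta+\pi l/H)\big).$$
The function $b_x$ has period $\pi/H$, and by Fourier inversion its integral over a period is $\psi(x)$. Define
$$\Pi_\tau\psi(x)=\int_0^\tau b_x(\theta)\,d\theta,\qquad \Pi^*\psi=\sup_{0\le\tau\le\pi/H}|\Pi_\tau\psi| .$$
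The operator $\Pi_\tau$ restricts $\hat\psi$ to a union of $H$ double sectors.

Let $t_j=j/(KH)$. During the *sweep* $I_j=[t_j,t_{j+1}]$ the heads together cover all directions. The loss during this sweep is $V_j(x)=f(x,t_j)-f(x,t_{j+1})$. The number
$$E_j(\psi)=\pi K\int_{I_j}\int b_x(\pi Kt)f(x,t)\,dx\,dt$$
depends on $f$ only through the data (1). It is the FBP image of the sweep, tested against $\psi$.

*Lemma 1:* For real $\psi$ and $t\in I_j$,
$$\Big|\int f(x,t)\psi(x)\,dx-E_j(\psi)\Big|\le2\int V_j\,\Pi^*\psi\,dx .$$

*Proof:* Fix $x$ and write
$$f(x,t')-f(x,t)=\big[f(x,t')-f(x,t_{j+1})\big]-\big[f(x,t)-f(x,t_{j+1})\big].$$
Multiply by $\pi K\,b_x(\pi Kt')$ and integrate over $t'\in I_j$. The first bracket is nonincreasing in $t'$ with values in $[0,V_j(x)]$. By the second mean value theorem it contributes at most $V_j(x)\Pi^*\psi(x)$ in modulus. The second bracket contributes at most $V_j(x)|\psi(x)|$, which has the same bound. Now integrate in $x$. $\square$

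Consequently two sources with the same data satisfy
$$\Big|\int(f-\tilde f)(x,t)\psi(x)\,dx\Big|\le2\int(V_j+\tilde V_j)\,\Pi^*\psi\,dx,\qquad t\in I_j. \tag{2}$$
We need two estimates for $\Pi^*$.

*Lemma 2:* For $1\le H\le N$ and $0\le\tau\le\pi/H$,
$$\int_{|x|\le4}|\Pi_\tau\Phi_N|\,dx\lesssim H\log^2(2N/H).$$

*Proof:* By scaling we must integrate $|\Pi_\tau\Phi|$ over $|x|\le4N$. The disc $|x|\le H$ contributes $O(H)$, by the Cauchy–Schwarz inequality and Plancherel's theorem.

Let $x=\rho\,\omega(\alpha)$ with $\rho>H$, and take $\psi=\Phi$ in the definition of $b_x$. Two integrations by parts give $|\psi_\theta(s)|\lesssim(1+|s|)^{-2}$. Let $\gamma(\theta)\in[0,\pi/(2H)]$ be the distance from $\theta-\alpha-\pi/2$ to $(\pi/H)\mathbb Z$. Then
$$|b_x(\theta)|\lesssim\sum_{i\ge0}\big(1+\rho\gamma(\theta)+\rho i/H\big)^{-2}\lesssim(1+\rho\gamma(\theta))^{-2}.$$
The integral of $b_x$ over a period is $\Phi(x)=0$. Hence $b_x$ has a periodic primitive $U$ which vanishes wherever $\gamma=\pi/(2H)$, and
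$$|U(\theta)|\lesssim\rho^{-1}(1+\rho\gamma(\theta))^{-1}.$$
Since $\Pi_\tau\Phi(x)=U(\tau)-U(0)$, the integral of $|\Pi_\tau\Phi|$ in $\alpha$ is $\lesssim H\rho^{-2}\log(2\rho/H)$. Integrate against $\rho\,d\rho$ over $[H,4N]$. $\square$

*Lemma 3:* Let $H=1$ and $N\ge2$. For every Schwartz function $u$ and every bounded $V\ge0$ supported in $B$,
$$\int V\,\Pi^*u\,dx\lesssim\big(\|V\|_1\|V\|_\infty\big)^{1/2}\Big(\sqrt{\log N}\,\|u\|_2+N^{-1}\|\nabla u\|_2\Big).$$

*Proof:* Let $\mathcal H_v$ have the multiplier $-i\operatorname{sgn}(\xi\cdot v)$. Comparing multipliers gives
$$\Pi_\tau=\tfrac12\big(I+\mathcal H_{\omega^\perp(\tau)}\mathcal H_{\omega^\perp(0)}\big).$$
Choose a Schwartz function $\zeta$ with $\hat\zeta$ supported in $1\le|\xi|\le2$ and $\sum_{k\in\mathbb Z}\hat\zeta(2^{-k/2}\xi)=1$ for $\xi\ne0$. Let $u_k$ be the $k$th piece of $u$ in this decomposition. Let $e_k$ be the $L^2$ norm of $\hat u$ on the annulus $2^{k/2}\le|\xi|\le2^{k/2+1}$.

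By the Lacey–Li theorem and scaling, $\Pi^*u_k$ has weak $L^2$ norm $\lesssim e_k$. Therefore
$$\int V\,\Pi^*u_k\lesssim\int_0^\infty\min\{\|V\|_1,\|V\|_\infty e_k^2\lambda^{-2}\}\,d\lambda=2\big(\|V\|_1\|V\|_\infty\big)^{1/2}e_k .$$
Sum over $1\le2^{k/2}\le N$ by the Cauchy–Schwarz inequality. For larger $k$ use $e_k\lesssim2^{-k/2}\|\nabla u\|_2$. Finally, $\Pi^*\sum_{k<0}u_k\lesssim\int_{|\xi|\le2}|\hat u|\lesssim\|u\|_2$ pointwise, and $\|V\|_1\lesssim\|V\|_\infty$. $\square$

## IV. GHOSTS

A *ghost* is a bounded real Borel function $h(x,\theta)$ which vanishes for $x\notin B$ and satisfies
$$R_\theta h(\cdot,\theta)=0\quad\text{for all }\theta .$$
We require that in $\theta$ it be right continuous, $\pi/H$-periodic, and of bounded variation on a period. Put $a(x)=\sup_\theta|h(x,\theta)|$, and let $v(x)$ be the variation of $h(x,\cdot)$ over a half-turn.

*Lemma 4:* Let $h$ be a ghost with $v$ integrable, and let $\gamma>0$. There are two sources $f^\pm$ with the same data such that
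$$f^+-f^-=2\gamma\,h(x,\pi Kt),\qquad f^\pm\le\gamma(2a+Kv).$$
Each loses at most $2\gamma v(x)$ per half-turn at the point $x$.

*Proof:* Put $u(x,t)=h(x,\pi Kt)$, and let $W(x,t)$ be the variation of $u(x,\cdot)$ on $[t,1]$. The functions $f^\pm=\gamma(a+W\pm u)$ are nonnegative and nonincreasing in $t$, and they obey the stated bounds. By periodicity, every head records zero from $u$. $\square$

So we look for ghosts which are large but change little as the camera turns.

## V. HEADS AND TURNS

The first ghost is a static star of streaks, concealed by a spot whose brightness varies with the camera angle. The following kernel will give it compact support.

*Lemma 5:* There is a constant $A\ge2$ with the following property. For each integer $D\ge1$ there is a real radial measure $\nu$ on $\frac12B$, of total variation at most $4$, such that $\kappa=\Phi_{AD}*\nu$ satisfies $\int q\kappa=q(0)$ for all polynomials $q$ of degree at most $2D$.

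*Proof:* Let $\tilde q=\Phi_\lambda*q$. Then
$$q=\sum_\beta c_\beta\lambda^{-|\beta|}\partial^\beta\tilde q,$$
where $\sum c_\beta z^\beta$ is the Taylor series of $1/\int\Phi(y)e^{-y\cdot z}dy$. Thus $|c_\beta|\le C^{|\beta|}$.

A polynomial of one variable of degree at most $2D$ which is bounded by one on $[-\frac14,\frac14]$ is bounded by $e^{8D|z|}$ in the complex plane, by Bernstein's growth estimate. By Cauchy's inequality, its $l$th derivative at $0$ is at most $(8eD)^l$. Applying this in each variable gives
$$|q(0)|\le4\sup_{[-1/4,1/4]^2}|\tilde q|$$
when $\lambda=AD$ and $A$ is large. The Hahn–Banach theorem now represents the functional $\tilde q\mapsto q(0)$ by a measure of total variation at most $4$ on this square. Average that measure over rotations. $\square$

*Proposition 1:* If $M=N/H$ is sufficiently large, there is a ghost with
$$\|v\|_1\lesssim H,\qquad\|a\|_1\lesssim H\log^2M,\qquad\|\Phi_N*h(\cdot,\theta)\|_1\gtrsim H\log^2M\quad\text{for all }\theta .$$

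*Proof:* Put $d=\lfloor M^{1/4}\rfloor$, $D=Hd$, $\rho=M^{-1/2}$, and
$$m(\theta)=\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)\frac{\sin\big(2Hj(\theta+\pi/2)\big)}j .$$
This is a Fejér mean of a sawtooth. So $|m|\le\pi/2$, and the variation of $m$ over a half-turn is at most $2\pi H$.

Let $T$ be the Fourier multiplier with value $m(\theta)$ at $\xi=\sigma\omega(\theta)$. For $k\ne0$, the multiplier $e^{2ik\theta}$ has the principal value kernel $(-1)^k|k|e^{2ik\alpha}/(\pi|x|^2)$, where $x=|x|\omega(\alpha)$. Hence $T$ has the kernel
$$G(x)=\frac{Y(\alpha)}{|x|^2},\qquad Y(\alpha)=\frac H\pi\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)\sin2Hj\alpha .$$
The sum is a conjugate Fejér kernel, so $\|Y\|_1\asymp H\log d$ (see [11]).

Take $\kappa$ from Lemma 5, and put $\kappa^\rho=\rho^{-2}\kappa(\cdot/\rho)$ and $\varphi=\kappa^\rho-\kappa$. Define
$$h(x,\theta)=T\varphi(x)-m(\theta)\varphi(x).$$
The Fourier transform of $h(\cdot,\theta)$ vanishes on the line $\mathbb R\omega(\theta)$, so $R_\theta h(\cdot,\theta)=0$.

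We check the support. The multiplier of $T$ is a polynomial divided by $|\xi|^{2D}$. Since $\kappa$ is radial and has the moments of Lemma 5, $(\hat\kappa-1)/|\xi|^{2D}$ is entire. By [12, Th. 7.3.2], $T(\kappa-\delta_0)$ is supported in $B$. By scaling, $T(\kappa^\rho-\delta_0)$ is supported in $\rho B$. Thus $h$ is a ghost, and
$$T\kappa^\rho=G\quad\text{on }|x|>\rho. \tag{3}$$

Since $\|\varphi\|_1\le8$, we have $\|v\|_1\lesssim H$. For $\lambda\in\{AD,AD/\rho\}$, estimate $T\Phi_\lambda$ by its $L^2$ norm on $|x|\le2H/\lambda$ and by the kernel elsewhere. This gives
$$\int_{|x|\le2}|T\Phi_\lambda|\lesssim H+\|Y\|_1\log(3\lambda/H)\lesssim H\log^2M .$$
Convolving with $\nu$ and its dilate yields the bound for $\|a\|_1$.

For the lower bound, consider the annulus $\mathcal A=\{2\rho<|x|<1/d\}$. By (3) we have $\Phi_N*T\kappa^\rho=\Phi_N*G$ on $\mathcal A$. Bernstein's inequality $\|Y'\|_1\le2D\|Y\|_1$ gives
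$$\int_{\mathcal A}|\Phi_N*G-G|\le\frac1N\int_{|x|>\rho}|\nabla G|\lesssim\frac D{N\rho}\|Y\|_1\le\|Y\|_1 .$$
Also $\int_{\mathcal A}|\Phi_N*T\kappa|\lesssim d^{-1}\|\kappa\|_2\lesssim H$. Therefore
$$\|\Phi_N*h(\cdot,\theta)\|_1\ge\|Y\|_1\Big(\log\frac1{2\rho d}-C\Big)-CH\gtrsim H\log^2M. \qquad\square$$

*Theorem 1:* There is a constant $M_0$ such that, for all $K\ge1$, $H\ge1$, and $N\ge M_0H$,
$$\Delta_N(\Omega^1)\asymp\min\Big\{1,\frac{\log^2(N/H)}K\Big\}.$$

*Proof:* Apply (2) to $\psi=\Phi_N*\phi$, where $|\phi|\le1$ and $\phi$ is supported in $2B$. Lemma 2 gives $\Pi^*\psi\lesssim H\log^2M$ on $B$. Taking the supremum over $\phi$, we find
$$\|\Phi_N*(f-\tilde f)(\cdot,t)\|_1\lesssim H\log^2M\,\|V_j+\tilde V_j\|_1,\qquad t\in I_j .$$
Each sweep has length $1/(KH)$, and $\sum_j\|V_j+\tilde V_j\|_1\le2$. Together with the trivial bound $d_N\le2$, this proves the upper estimate.

For the lower estimate, apply Lemma 4 to the ghost of Proposition 1, with $\gamma=c/(H(K+\log^2M))$. For small $c$ both sources belong to $\Omega^1$. Their distance is $\gtrsim\log^2M/(K+\log^2M)$. $\square$

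*Remark:* More heads shorten each sweep by the factor $H$, but they multiply the number of streaks by $H$. Up to the logarithm, the two effects cancel.

## VI. STRIPE PATTERNS

The ghost of Section V is highly concentrated. For bounded sources we need one which fills a region. In this section and the next, $H=1$.

We label directions by their slope $p\in\mathbb R\cup\{\infty\}$. Call $h(x,p)$ *invisible* if, for every $p$, the integral of $h(\cdot,p)$ over each line of slope $p$ vanishes. We write $\operatorname{Var}$ for the variation in $p$ around this closed line.

For an interval $J$, let $F_J$ be the distribution function of the uniform law on $J$, and put $F=F_{[0,1]}$. Let $p_J$ be the midpoint of $J$, and $J^-,J^+$ its left and right halves. Then
$$\Lambda_J=F_{J^-}-F_J=F_J-F_{J^+}$$
is the tent function on $J$ of height $1/2$.

Fix $L\ge1$. A dyadic interval $J\subset[0,1]$ of length $2^{-k}$ has *level* $k$. To each such interval with $k<L$ we attach stripes of slope $p_J$ on the torus $\mathbb R^2/\mathbb Z^2$:
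$$s_J(x)=\operatorname{sgn}\cos2\pi(\xi_J\cdot x+\alpha_J),\qquad\xi_J=64^{k+1}(-p_J,1)\in\mathbb Z^2 .$$
The phases $\alpha_J$ will be chosen below. Define indicator functions by $e_{[0,1]}=1$ and $e_{J^\mp}=e_J(1\pm s_J)/2$, and put $u_J=e_Js_J$. Off the edges of the stripes, exactly one interval $J(x)$ of level $L$ has $e_{J(x)}(x)=1$. By telescoping,
$$r(x,p):=\sum_Ju_J(x)\Lambda_J(p)=F_{J(x)}(p)-F(p), \tag{4}$$
where the sum runs over the levels $k<L$. In particular $\operatorname{Var}r(x,\cdot)\le2$.

The Fourier coefficients $\hat u_J(\xi)$ vanish when $\xi_2=0$. Indeed, $u_J$ is a linear combination of nonempty products of stripes of distinct levels. If $j$ is the lowest level in such a product, then shifting $x_2$ by $64^{-j-1}/2$ reverses its sign.

For $\xi_2\ne0$ put $p_\xi=-\xi_1/\xi_2$. Define a real function $G$ on the torus by
$$\hat G(\xi)=\sum_J\Lambda_J(p_\xi)\hat u_J(\xi)\quad(\xi_2\ne0),\qquad\hat G(\xi)=0\quad(\xi_2=0).$$
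This is the static image which the rotating camera confuses with $r$.

*Lemma 6:* We have $\|G\|_{40}\lesssim2^L$. The phases can be chosen so that
$$\sum_{|\xi|\le2\cdot64^L}|\hat G(\xi)|^2\ge L/32 .$$

*Proof:* We have
$$\Lambda_J(p_\xi)=-\tfrac12\int\Lambda_J'(p)\operatorname{sgn}(\xi_2)\operatorname{sgn}(\xi_1+p\xi_2)\,dp,\qquad\int|\Lambda_J'|=1 .$$
By M. Riesz's theorem and transference, the multipliers $\operatorname{sgn}(\xi\cdot v)$ are bounded on $L^{40}$ of the torus, uniformly in $v$. There are fewer than $2^L$ intervals $J$, and the first claim follows.

Let the phases be independent and uniform on $[0,1]$. Suppose $J\ne J'$ and the level of $J$ is at least that of $J'$. Adding $1/2$ to $\alpha_J$ reverses $u_J$ and leaves $u_{J'}$ unchanged. Hence
$$\mathbb E|\hat G(\xi)|^2=\sum_J\Lambda_J(p_\xi)^2\,\mathbb E|\hat u_J(\xi)|^2 .$$

Fix $J$ of level $k$, and let $J_j$ be the interval of level $j\le k$ containing it. Expand each of the $k+1$ factors of $u_J$ in its Fourier series. Terms with different indices are orthogonal as functions of the phases, so
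$$\mathbb E|\hat u_J(\xi)|^2=2^{-k}\,\mathbb P\Big(\sum_{j\le k}\nu_j\xi_{J_j}=\xi\Big),$$
where the $\nu_j$ are independent random integers. The last, $\nu_k$, takes each odd value $\nu$ with probability $4/(\pi\nu)^2$. The others vanish with probability $1/2$ and take each odd value $\nu$ with probability $2/(\pi\nu)^2$.

For $j<k$ we have $\mathbb P(|\nu_j|>8^{k-j})\le8^{j-k}$. So the event
$$|\nu_k|=1,\qquad|\nu_j|\le8^{k-j}\quad(j<k)$$
has probability at least $(8/\pi^2)(6/7)>1/2$. Since $|p_J-p_{J_j}|\le2^{-j-1}$, on this event $\xi=\sum\nu_j\xi_{J_j}$ satisfies
$$\big||\xi_2|-64^{k+1}\big|\le\tfrac17\,64^{k+1},\qquad|\xi_1+p_J\xi_2|\le\tfrac16\,2^{-k}\,64^{k+1}.$$
Therefore $|p_\xi-p_J|<|J|/4$, so that $\Lambda_J(p_\xi)\ge1/4$ and $|\xi|\le2\cdot64^L$.

Each of the $2^k$ intervals of level $k$ thus contributes at least $2^{-k}/32$ to the expectation of the sum in the statement. Summing over the $L$ levels proves the claim. $\square$

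We next turn this pattern into an exactly invisible building block on $Q=(0,1)^2$. A *cell* is the image $P=T_P(Q)$ under a map
$$T_P(x)=x_0+\rho\,(x_1,\ \alpha x_1+\beta x_2),\qquad\rho,\beta>0 .$$
Its interval of slopes is $J_P=[\alpha,\alpha+\beta]$. Such maps are closed under composition, and they take slope $p$ to slope $\alpha+\beta p$.

*Lemma 7:* For all large integers $n$ there are an invisible function $h_0$, supported in $Q$ and right continuous in $p$, and finitely many disjoint cells $P\subset Q$, with the following properties. Here $X=h_0(\cdot,\infty)$.

1) $\int X=0$, $\ \int X^2\gtrsim\log n$, and $|X|\le n^{1/4}$.
2) $\operatorname{Var}h_0(x,\cdot)\le3$ for all $x$.
3) On each cell $P$, the oscillation of $X$ is at most $1/n$, and $\operatorname{Var}\big(h_0(x,\cdot)-F_{J_P}+F\big)\le1/n$.
4) The cells cover $Q$ up to area $O(1/n)$, and each $T_P^{-1}$ has Lipschitz constant at most $n^{15}$.

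*Proof:* Take $L=\lfloor\frac1{10}\log_2n\rfloor$ and the phases of Lemma 6. Let $\tilde r$ and $\tilde G$ be the convolutions of $r$ and $G$ with $\Phi_{n^2}$. Since $64^L\le n^{3/5}$, Lemma 6 and Hölder's inequality give
$$\|\tilde G\|_2^2\gtrsim\log n,\qquad|\tilde G|\lesssim n^{1/5},\qquad|\nabla\tilde G|\lesssim n^{11/5}. \tag{5}$$

With $\Lambda_J'$ denoting the right derivative, put
$$q_{J,\xi}(p)=\int_0^1\Lambda_J'\big(p_\xi+\sigma(p-p_\xi)\big)\,d\sigma,\qquad\text{so that}\qquad(p-p_\xi)\,q_{J,\xi}(p)=\Lambda_J(p)-\Lambda_J(p_\xi).$$
The function $q_{J,\xi}$ is right continuous, and its supremum and variation are $\lesssim2^L$. Those of $p\,q_{J,\xi}$ are $\lesssim2^L|\xi|$. Each of these two functions has the same limit at $+\infty$ as at $-\infty$. Define the real function
$$\Psi(x,p)=\sum_J\sum_{\xi_2\ne0}\hat\Phi(2\pi\xi/n^2)\,\hat u_J(\xi)\,\frac{q_{J,\xi}(p)}{2\pi i\xi_2}\,e^{2\pi i\xi\cdot x}.$$
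Then $(\partial_1+p\partial_2)\Psi=\tilde r-\tilde G$. The supremum and variation in $p$ of both $\Psi$ and $p\Psi$ are $\lesssim4^Ln^6\le n^7$.

Choose $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, $\chi=1$ on $[1/n,1-1/n]^2$, and $|\nabla\chi|\lesssim n$. With $\lambda=n^{10}$, put
$$h_0(x,p)=\lambda^{-1}(\partial_1+p\partial_2)\big[\chi(x)\Psi(\lambda x,p)\big].$$
At $p=\infty$ take the limit, which is the $\partial_2$-derivative of a smooth function supported in $Q$. Thus $h_0$ is invisible, and
$$h_0(x,p)=\chi(x)\big(\tilde r(\lambda x,p)-\tilde G(\lambda x)\big)+e(x,p), \tag{6}$$
where the supremum and variation of $e(x,\cdot)$ are $O(n^{-2})$. Now 1) and 2) follow from invisibility and (4)–(6).

For each interval $J$ of level $L$, tile the plane by cells with $J_P=J$ and $\rho=n^{-14}$. Keep a cell if, at all its points, $\chi(x)=1$, $J(\lambda x)=J$, and $\lambda x$ is farther than $n^{-2}$ from all stripe edges. The cells kept are disjoint. On each of them $\tilde r(\lambda x,\cdot)=F_J-F$, and $X$ oscillates by $O(\lambda\rho n^{11/5}+n^{-2})$. This proves 3).

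Apart from cell boundaries, a point $x$ is left uncovered only if it is within $2/n$ of $\partial Q$, or if $\lambda x$ is within $2n^{-2}$ of a stripe edge. These points have area $O(1/n+2^L64^Ln^{-2})=O(1/n)$. Finally, $T_P^{-1}$ has Lipschitz constant at most $2^{L+1}/\rho$. This proves 4). $\square$

## VII. SLOW WASHOUT

We now repeat the block inside its own cells. The static parts add up like a random walk, while the parts depending on the angle telescope.

*Proposition 2:* For all large $N$ there is a ghost with
$$v\le6,\qquad a\lesssim\sqrt{\log N},\qquad\|\Phi_N*h(\cdot,\theta)\|_1\gtrsim\sqrt{\log N}\quad\text{for all }\theta .$$

*Proof:* Put $n=\lfloor\frac1{16}\log N\rfloor$ and $m=\lfloor n/\log n\rfloor$. Let $Q$ be the cell of generation $0$. The children of a cell $P$ are the images under $T_P$ of the cells of Lemma 7. If $J_P=[\alpha,\alpha+\beta]$, define
$$h_P(x,p)=h_0\big(T_P^{-1}x,\ (p-\alpha)/\beta\big).$$
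This function is invisible and supported in $P$. On a child $P'$ of $P$, it equals $F_{J_{P'}}-F_{J_P}$ up to a term of variation at most $1/n$.

Let $\bar X$ be obtained from $X$ by averaging over each cell of Lemma 7. Then $|\bar X-X|\le1/n$, and $\bar X$ satisfies 1) of that lemma. Put $X_P=\bar X\circ T_P^{-1}$. Each $X_P$ has mean zero and is constant on the children of $P$, so these functions are orthogonal.

Declare $Q$ *active*. A child $P'$ of an active cell is active if the sum of $X_P$ over the proper ancestors $P$ of $P'$ has modulus at most $\sqrt n$. This sum is constant on $P'$. Summing over the active cells of generations less than $m$, define
$$h=\sum h_P,\qquad Z=\sum X_P .$$
Then $h$ is invisible and $|Z|\le\sqrt n+n^{1/4}$.

At a given point, the cells which contribute form a chain. All terms of $h$ but the last telescope, up to errors of variation $1/n$ each. Hence
$$\operatorname{Var}h(x,\cdot)\le2+m/n+3\le6 .$$
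Since $|h(x,\infty)-Z(x)|\le m/n$, it follows that
$$|h(x,p)-Z(x)|\le7\quad\text{for all }x,p. \tag{7}$$

The cells of generation $m$ have total area at least $(1-C/n)^m=1-o(1)$. If the active ones among them have area at least $1/2$, then so do the active cells of each earlier generation. Orthogonality then gives $\|Z\|_2^2\gtrsim m\log n\gtrsim n$. Otherwise the inactive ones have area at least $1/4$, and $|Z|>\sqrt n$ on each of them. In both cases
$$\|Z\|_1\ge\|Z\|_2^2/\|Z\|_\infty\gtrsim\sqrt n .$$

The function $Z$ is constant on each cell $P$ of generation $m$, and $T_P^{-1}$ has Lipschitz constant at most $n^{15m}\le e^{15n}$. As $N\ge e^{16n}$, the points of $P$ within $1/N$ of its boundary form a proportion at most $4e^{-n}$ of it. So $\Phi_N*Z=Z$ on $Q$ outside a set of area $o(1)$. With the bound on $|Z|$, this gives $\|\Phi_N*Z\|_1\gtrsim\sqrt n$.

By (7), the same lower bound holds for every $h(\cdot,p)$. Finally, translate $Q$ into $B$ and substitute $p=-\cot\theta$. $\square$

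*Theorem 2:* Let $H=1$. There is a constant $N_0$ such that, for all $N\ge N_0$, $K\ge1$, and $0<\varepsilon\le1/K$,
$$\Delta_N(\Omega^\infty(\varepsilon))\asymp\min\{1,\varepsilon\sqrt{\log N}\}.$$
More precisely, any two sources in $\Omega^\infty(\varepsilon)$ with the same data satisfy
$$\sup_t\|\Phi_N*(f-\tilde f)(\cdot,t)\|_2\lesssim\min\{1,\varepsilon\sqrt{\log N}\},$$
and for some such pair
$$\inf_t\|\Phi_N*(f-\tilde f)(\cdot,t)\|_1\gtrsim\min\{1,\varepsilon\sqrt{\log N}\}.$$

*Proof:* Apply (2) and Lemma 3 to $\psi=\Phi_N*\phi$, where $\|\phi\|_2\le1$ and $\phi$ is supported in $2B$. We have $V_j+\tilde V_j\le2\varepsilon$, $\|\psi\|_2\le1$, and $\|\nabla\psi\|_2\lesssim N$. This gives the bound $C\varepsilon\sqrt{\log N}$. The bound by a constant is trivial. The $L^2$ estimate implies the $L^1$ estimate because the supports lie in $2B$.

Conversely, apply Lemma 4 to the ghost of Proposition 2, with $\gamma=c\min\{\varepsilon,(\log N)^{-1/2}\}$. Since $K\varepsilon\le1$, both sources belong to $\Omega^\infty(\varepsilon)$ if $c$ is small. $\square$

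*Remark:* The upper estimates in both theorems come from Lemma 1. They therefore also bound the error on $2B$ of the smoothed FBP image of each sweep. When the minimum equals one, the zero image is already optimal in order.

*Remark:* Suppose that $|\partial_tf|\le\varepsilon K$, as for exponential kinetics with suitably bounded amplitudes and rates. Integrating by parts in Lemma 1 and using $\|\Pi_\tau\|_{L^2\to L^2}\le1$ gives an error $O(\varepsilon)$ at every resolution. The factor $\sqrt{\log N}$ is thus the exact price of admitting step-like curves.

*Remark:* For one head and the class of all sources with $f\le1$, our estimates do not match. Theorem 2 with $\varepsilon=1/K$ gives the lower bound $c\min\{1,\sqrt{\log N}/K\}$. Lemma 3 and $\sum_j\|V_j\|_1\le\pi$ give the upper bound $C\sqrt{(\log N)/K}$. We leave this gap open.

## VIII. STOPS AND ATTENUATION

Throughout this section $H=1$. Consider first a camera with $S$ stops per half-turn. Its angle at time $t$ is $\pi\lfloor KSt\rfloor/S$, and the projections are accumulated over each stop.

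*Proposition 3:* The lower bounds of Theorems 1 and 2 hold for every $S$. If $\beta,A>0$ and $S\ge N^{1+\beta}$, the upper bounds hold with an additional term $O(N^{-A})$, and with constants depending also on $\beta$ and $A$.

*Proof:* Lemma 4 remains valid when $\pi Kt$ is replaced by the new angle. This gives the lower bounds.

For the test functions used in the two theorems and $x\in B$, differentiation under the integral gives $|b_x^{(l)}|\le C_lN^{l+2}$. Let $U(\theta)=\int_0^\theta b_x$ and fix an integer $q$. By the Euler–Maclaurin formula, for $0\le i\le S$,
$$\frac\pi S\sum_{k<i}b_x(\pi k/S)=U(\pi i/S)+\sum_{l=1}^qc_lS^{-l}\big(U^{(l)}(\pi i/S)-U^{(l)}(0)\big)+O(N^{2-\beta q}).$$
The interpolation inequality
$$S^{-l}\|U^{(l)}\|_\infty\le C_q\big(\|U\|_\infty+S^{-q-1}\|U^{(q+1)}\|_\infty\big)$$
on $[0,\pi]$ bounds these sums by $C_q(\Pi^*\psi(x)+N^{2-\beta q})$. For $i=S$ the derivative terms cancel, and the sum is $\psi(x)+O(N^{2-\beta q})$. Take $q$ large and repeat the proof of Lemma 1, with $b_x$ replaced by the corresponding step function. $\square$

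We return to continuous rotation and allow a known attenuation coefficient $\mu\in C_c^\infty(\mathbb R^2)$. Put
$$w(x,\theta)=\exp\Big(-\int_0^\infty\mu(x+r\omega^\perp(\theta))\,dr\Big).$$
The data are now $R_\theta\big(w(\cdot,\theta)f(\cdot,t)\big)$, with $\theta=\pi Kt$.

*Theorem 3:* For $H=1$ and $K\ge2$, Theorems 1 and 2 hold for the attenuated data, with all constants depending also on $\mu$.

*Proof:* Let $\psi=\Phi_N*\phi$ be a test function from either theorem. Transposing Novikov's formula (see the Appendix) gives $\psi(x)=\int_0^{2\pi}b_x(\theta)\,d\theta$, where now
$$b_x(\theta)=w(x,\theta)\,\tilde\psi_\theta(x\cdot\omega),\qquad\tilde\psi_\theta=\frac1{4\pi}\operatorname{Re}\Big[e^\eta\mathcal He^{-\eta}R_\theta\big(w^{-1}\omega\cdot\nabla\psi\big)\Big].$$
The integral $\int b_x(\pi Kt)f(x,t)\,dx$ is determined by the data. So the proof of Lemma 1 applies on any two consecutive half-turns, with $\Pi^*\psi$ replaced by a constant multiple of
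$$b^*(x)=\sup_{0\le\tau\le2\pi}\Big|\int_0^\tau b_x\Big| .$$
It suffices to show that $\sup_Bb^*\lesssim\log^2N$ when $|\phi|\le1$, and that $\int_Bb^*\lesssim\sqrt{\log N}$ when $\|\phi\|_2\le1$.

The operator $e^\eta\mathcal He^{-\eta}-\mathcal H$ has a smooth kernel, and $R_\theta(\omega\cdot\nabla u)=\partial_sR_\theta u$. Hence on $[-1,1]$
$$\tilde\psi_\theta=\tfrac12\big(w(\cdot,\theta)^{-1}\psi\big)_\theta-\frac1{4\pi}\mathcal HR_\theta\big(\psi\,\omega\cdot\nabla w^{-1}\big)+O(\|\psi\|_1).$$
In the first case the middle term is $O(\log N)$, being the Hilbert transform of a bounded, compactly supported function with Lipschitz constant $O(N)$. In the second case it is $O(1)$ in $L^2$. So only the first term needs attention.

On $3B$ expand $w(y,\theta)^{-1}=\sum_kw_k(y)e^{ik\theta}$. The coefficients decay rapidly in every $C^l$ norm. Integration by parts in $\theta$ bounds the contribution of the first term to $b^*$ by
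$$C\sum_k(1+|k|)\,\Pi^*(w_k\psi).$$
In the second case, Lemma 3 completes the estimate. In the first case, let $u=w_k\psi$. The Fourier transform of $u-\Phi_{N^4}*u$ has $L^1$ norm at most
$$C\|w_k\|_{C^4}\int\frac{|\xi|}{N^4}\Big(1+\frac{|\xi|}N\Big)^{-4}d\xi\lesssim\|w_k\|_{C^4}.$$
Lemma 2 then gives $\sup_B\Pi^*u\lesssim\|w_k\|_{C^4}\log^2N$. This proves the upper bounds.

For the lower bounds, let $\ell=N^{-1/2}$, and let $h$ be the ghost of Proposition 1 or 2 constructed for $\sqrt N$ in place of $N$. Choose $\asymp\ell^{-2}$ points $x_i\in\frac12B$ at mutual distances at least $4\ell$, and put
$$h^\mu(x,\theta)=\sum_ih\Big(\frac{x-x_i}\ell,\theta\Big)\frac{w(x_i,\theta)}{w(x,\theta)} .$$
Its attenuated projections vanish. On the support of the $i$th term, the quotient differs from one by $O(\ell)$, both uniformly and in variation over a half-turn. Since $\ell\log^2N\to0$, the function $h^\mu$ satisfies the estimates of the respective proposition up to constant factors. The construction of Lemma 4 finishes the proof. $\square$

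## IX. CONCLUSION

We have found the order of the worst-case ambiguity of the monotone model for dynamic SPECT in two settings. With only the total activity normalized, the number of half-turns needed for a fixed small error at resolution $1/N$ is of order $\log^2(N/H)$, provided $N/H$ is large. With one head and bounded, slowly decaying sources, the admissible loss per half-turn is of order $1/\sqrt{\log N}$.

These are asymptotic statements, and we have not optimized the constants. The upper bounds assume exact projections and no scatter. The lower bounds apply to every reconstruction method, including the EM algorithm of [1], at any count level.

## APPENDIX

We state the two substantial results which were used without proof.

*Lacey–Li theorem* [7, Th. 1.1]: Let $\zeta$ be a Schwartz function on the plane with $\hat\zeta$ supported in $1\le|\xi|\le2$. Then the operator
$$u\mapsto\sup_{|v|=1}|\mathcal H_v(\zeta*u)|$$
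maps $L^2$ boundedly into weak $L^2$.

*Novikov's formula* [13], in the form given by Natterer [14]: Let $\mathcal Hg(s)=\pi^{-1}\,\mathrm{p.v.}\!\int g(s')(s-s')^{-1}ds'$ and $\eta(\theta,\cdot)=\frac12(I+i\mathcal H)R_\theta\mu$. If $u,\mu\in C_c^\infty(\mathbb R^2)$ are real and $g(\theta,\cdot)=R_\theta(w(\cdot,\theta)u)$, then
$$u(x)=\frac1{4\pi}\operatorname{Re}\operatorname{div}\int_0^{2\pi}\omega\,w(x,\theta)^{-1}\big(e^{-\eta}\mathcal He^\eta g\big)(\theta,x\cdot\omega)\,d\theta .$$
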